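# Block Finite Differences and the Deterministic Complexity of the Gaussian Smoothed Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian smoothed gradient of a function of $n$ variables is usually estimated by sampling. We study how accurately it can be computed, with certainty, from $N$ exact function values when the derivative of order $r-1\ge1$ is Lipschitz. Above a polynomial threshold for $N$, we determine the smallest worst-case error over all deterministic schemes, including adaptive and nonlinear ones. The bounds match up to constants depending only on $r$ if $r=2$ or $N\ge e^n$, and up to a power of $\log(en/\log N)$ otherwise. For a Lipschitz gradient, $e^n$ evaluations improve on central differences by only a constant factor. For an $H$-Lipschitz Hessian, the error at scale $\sigma$ is of order $H\sigma^2n(\log N)^{-1/3}$ for $2n\le N\le e^n$, up to the logarithmic factor above. It is attained by averaging central differences over a block design. The same arguments characterize the curse of dimensionality for integration on the cube under directional derivative bounds of any finite order. This closes, for the cube, a gap left by Hinrichs, Novak, Ullrich and Woźniakowski.

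## 1 Introduction

Many derivative-free methods replace the gradient of the objective by the gradient $G_\sigma$ of its convolution with a Gaussian kernel [1, 2]. This vector is an integral over $\mathbb R^n$. A sample average approximates it well in mean square, but can be far off in a given run.

Boresta, Colombo, De Santis and Lucidi [3] looked for an approximation with a deterministic error bound. They replaced the integral by $n$ line integrals and obtained a mixture of central differences, called NMXFD. For an $L$-Lipschitz gradient they bounded the distance between the line integrals and $G_\sigma$ by $O(nL\sigma)$. Further evaluations along the same lines do not reduce this distance. This raises the question of what the best deterministic scheme can achieve with a given budget.

The closest earlier results concern numerical integration. Hinrichs, Novak, Ullrich and Woźniakowski [4] considered functions on the cube, among other domains, whose $j$-th derivative is $L_{j,n}$-Lipschitz. They showed that exponentially many evaluations are needed when $L_{0,n}\gtrsim n^{-1/2}$ and $L_{j,n}\gtrsim n^{-1}$ for $j\ge1$. They also showed that this curse of dimensionality disappears when some $L_{j,n}=o(n^{-(j+1)/2})$. The two conditions stop matching at $j=2$, the case of a Lipschitz Hessian. In [5] the same authors found the error $\min\{1,nN^{-r/n}\}$ for functions with all partial derivatives up to order $r$ bounded by one.

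More recently, Kornowski [6] proved that deterministic smoothing of merely Lipschitz functions has exponential cost. Deterministic gradient estimates from spherical designs are studied in [7].

Here we treat every finite order $r\ge2$, with constants independent of the dimension. NMXFD turns out to be optimal in order over a very large range of budgets when only the gradient is Lipschitz. With more smoothness it can be beaten at subexponential cost, and we find the rate of improvement up to a logarithmic factor.

Section 2 states the problem and the main results. Section 3 constructs the schemes, and Section 4 proves the lower bounds. Section 5 treats integration on the cube, and Section 6 concludes. Two technical constructions are in the Appendix.

## 2 The Smoothed Gradient and Its Complexity

Let $n\ge2$ and $r\ge2$ be integers. Vectors carry the Euclidean norm, and derivatives carry the induced multilinear norm. Let $\mathcal F_r(H)$ be the class of $f\in C^{r-1}(\mathbb R^n)$ such that $D^{r-1}f$ is $H$-Lipschitz. The cases $r=2,3$ are those of [3]. With $Z\sim\mathcal N(0,I_n)$, the quantity to be computed is

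$$G_\sigma(x)=\frac1\sigma E[f(x+\sigma Z)Z]=E[\nabla f(x+\sigma Z)].$$

A *deterministic scheme* evaluates $f$ exactly at no more than $N$ points. Each point may depend on the previous values, and the output may be any function of the values.

Replacing $f$ by $f(x+\sigma\,\cdot)/(H\sigma^r)$ shows that the infimum of the worst-case errors over $\mathcal F_r(H)$ has the form

$$H\sigma^{r-1}\,\mathcal E_r(N,n).$$

In the proofs we therefore take $x=0$ and $\sigma=H=1$. We write $\mathcal F_r=\mathcal F_r(1)$ and $G(f)=E[f(Z)Z]$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$.

For $N\ge3$ define

$$\kappa=\min\{n,\log N\},\qquad J=nN^{-r/n}\Big(\frac n\kappa\Big)^{\frac{r-2}2},\qquad \omega=\Big(\log\frac{en}\kappa\Big)^{\frac{r-2}2},$$

and let $\Phi(t)=\min\{t,\,t^{1-1/r}\}$.

**Theorem 2.1.** *Let $N\ge2n$ if $r\le3$, and $N\ge rn(3n)^{r+1}$ if $r\ge4$. Then*

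$$c\,\Phi(J)\le\mathcal E_r(N,n)\le C\,\Phi(\omega J).$$

*The lower bound holds for every $N\ge3$.*

**Proof.** See Section 3 for the upper bound and Section 4 for the lower bound. □

Note that $\omega=1$ if $r=2$ or $N\ge e^n$. For the two classes of [3], the order of $\mathcal E_r(N,n)$ is as follows.

| | $2n\le N\le e^n$ | $N\ge e^n$ |
|---|---|---|
| Lipschitz gradient | $\sqrt n$ | $\min\{\sqrt n\,N^{-1/n},\ nN^{-2/n}\}$ |
| Lipschitz Hessian | $n(\log N)^{-1/3}$, up to a factor $\log^{1/3}(en/\log N)$ | $\min\{n^{2/3}N^{-2/n},\ nN^{-3/n}\}$ |

For $r\ge3$ the factor $\omega$ cannot simply be dropped from the upper bound, as the next result shows.

**Theorem 2.2.** *If $1\le d\le n$ is an integer and $N\le(n/d)^d$, then*

$$\mathcal E_r(N,n)\ge c\,(n/d)^{(r-1)/2}.$$

**Proof.** See Section 4. □

In particular, fix an integer $A$ and take $d=2A$. For $n\ge4A^2$, every scheme with $N\le n^A$ has error at least $c(n/A)^{(r-1)/2}$. The upper bound of Theorem 2.1 is thus sharp for polynomial budgets as well, up to a constant depending on the degree.

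We can now assess NMXFD, which is a convex combination of central differences with steps at most $\sigma S$, for a fixed parameter $S$. Comparing both it and $G_\sigma(x)$ with $\nabla f(x)$ gives the following.

- For $r=2$, its distance from $G_\sigma(x)$ is at most $(1+S/2)H\sigma\sqrt n$. This order is optimal among all deterministic schemes with at most $e^n$ evaluations.
- For $r=3$, the distance is at most $H\sigma^2(n/2+S^2\sqrt n/6)$. This order is optimal for every fixed polynomial budget.

The second bound can nevertheless be reduced by any constant factor at polynomial cost. The degree of the polynomial must grow with that factor.

**Corollary 2.3.** *Let $N(\varepsilon)$ be the least budget that guarantees error at most $\varepsilon nH\sigma^2$ on $\mathcal F_3(H)$. There is an absolute $\varepsilon_0>0$ such that, for $n^{-1/3}\le\varepsilon\le\varepsilon_0$,*

$$c\max\{\varepsilon^{-3},\ \varepsilon^{-1}\log n\}\le\log N(\varepsilon)\le C\varepsilon^{-3}\log(en\varepsilon^3).$$

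**Proof.** See the end of Section 4. □

Theorem 2.1 also shows that a dimension-free error $\delta H\sigma^{r-1}$, with $\delta>0$ fixed, costs $n^{(1+o(1))n/r}$ evaluations.

Sampling is far cheaper. For $r=2,3$, the vector $\frac12(\nabla f(Z)+\nabla f(-Z))$ has mean $G(f)$ and lies within $\|Z\|^{r-1}$ of $\nabla f(0)$. Averaging independent copies, computed by central differences with a small step, gives root mean square error $Cn^{r/2}/\sqrt N$ for $N\ge4n$.

## 3 A New Estimate of the Smoothed Gradient

We first construct integration rules, and then place a mixed finite difference at each node. With Section 5 in mind, let $\mu$ be either the standard Gaussian measure or the uniform measure on $[-\sqrt3,\sqrt3]^n$. In the second case, functions need only be defined on the cube.

A *rule* is a finitely supported probability measure $Q$ on the support of $\mu$. Its *error* is

$$\sup_{f\in\mathcal F_r}\Big|\int f\,d(\mu-Q)\Big|.$$

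We use Tchakaloff's theorem in the form given in [8]. It states that a probability measure on $\mathbb R^b$ with finite moments up to degree $t$ shares those moments with a probability measure on at most $\binom{b+t}{t}$ points of its support.

**Lemma 3.1.** *For every integer $1\le K\le n$ there is a rule with at most $(3n/K)^{(r+1)K}$ nodes and error at most $Cn(n/K)^{(r-2)/2}$.*

**Proof.** Split the coordinates into $K$ blocks of sizes $b_i\le\lceil n/K\rceil$, so that $\mu=\mu_1\otimes\dots\otimes\mu_K$. Put $t=2\lceil r/2\rceil\le r+1$. Choose $Q_i$ with the same moments as $\mu_i$ up to degree $t$. It needs at most $(b_i+1)^t\le(3n/K)^{r+1}$ nodes.

A function $g\in\mathcal F_r$ on block $i$ differs from its Taylor polynomial of degree $r-1$ at the origin by at most $\|y\|^r/r!$. Since $\|y\|^t$ is a polynomial of degree $t$, Jensen's inequality gives

$$\Big|\int g\,d(\mu_i-Q_i)\Big|\le\frac2{r!}\Big(\int\|y\|^t\,d\mu_i\Big)^{r/t}\le Cb_i^{r/2}.$$

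Let $Q=Q_1\otimes\dots\otimes Q_K$. As in Lindeberg's argument, replace one factor of $\mu$ at a time. When the other blocks are fixed, $f$ restricts to a function in $\mathcal F_r$ on the remaining block. The total error is therefore at most $CK\lceil n/K\rceil^{r/2}$. □

For large budgets we use a classical product of composite rules, as in [5].

**Lemma 3.2.** *For every integer $T\ge1$ there is a rule $Q$ with at most $(2T(2r+1))^n$ nodes and error at most $CnT^{-r}$. For every $f\in\mathcal F_r$ it also satisfies*

$$\Big\|\int f(y)\,y\;d(\mu-Q)(y)\Big\|\le CnT^{-r}.\tag{1}$$

**Proof.** Let $\nu$ be the one-dimensional marginal of $\mu$. Cut the line into $2T$ cells at the points $\tan(\pi j/2T)$, $|j|<T$. Let $a(s)$ be the endpoint nearest to zero of the cell containing $s$. Then

$$|s-a(s)|\le\frac{\pi}{2T}(1+s^2).$$

On each cell of positive mass, replace $\nu$ by a positive measure on at most $2r+1$ points with the same moments up to degree $2r$. Each node is regarded as belonging to the cell that produced it. Call the sum of these measures $\nu'$. Both $\nu$ and $\nu'$ have mean zero and variance one, and

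$$\int|s-a(s)|^{2r}d\nu'=\int|s-a(s)|^{2r}d\nu\le CT^{-2r}.$$

Let $g\in\mathcal F_r$ be a function of one variable. On each cell, subtract its Taylor polynomial of degree $r-1$ at $a(s)$. The Cauchy–Schwarz inequality then gives, for all real $\alpha,\beta$,

$$\Big|\int(\alpha+\beta s)g(s)\,d(\nu-\nu')\Big|\le C(|\alpha|+|\beta|)T^{-r}.\tag{2}$$

Take $Q=(\nu')^{\otimes n}$. Replacing one coordinate at a time and using (2) with $(\alpha,\beta)=(1,0)$ proves the error bound.

For (1), apply the same replacements to $f(y)\,v^Ty$, where $\|v\|=1$. At step $i$ we have $\beta=v_i$ and $\alpha=\sum_{j\ne i}v_jy_j$. The other coordinates are independent, centered and of variance one, so $E|\alpha|\le1$. Each step contributes at most $CT^{-r}$. □

**Proposition 3.3.** *If $N\ge rn(3n)^{r+1}$, there is a rule with at most $N/(rn)$ nodes and error at most $C\omega J$.*

**Proof.** Put $B=4r(2r+1)$. If $N^{1/n}\ge B$, apply Lemma 3.2 with $T=\lfloor N^{1/n}/B\rfloor$. The node count follows from $rn\le(2r)^n$, and the error is at most $CnN^{-r/n}\le CJ$.

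Suppose now that $N^{1/n}<B$, and put $k=\kappa/\log(en/\kappa)\le n$. Then

$$\omega J\ge c\,n(n/k)^{(r-2)/2}.\tag{3}$$

Let $C_1\ge1$ be a constant to be chosen. If $k<C_1$, Lemma 3.1 with $K=1$ suffices. Otherwise take $K=\lfloor k/C_1\rfloor$. By (3) the error is at most $C\omega J$, and it remains to check the number $M$ of nodes.

The function $K\mapsto K\log(3n/K)$ increases on $(0,n]$. In particular $n\le(3n/K)^K$, and so

$$\log(rnM)\le(2r+2)K\log\frac{3n}K.\tag{4}$$

Since $n/k\le(n/\kappa)^2$, the right side is at most

$$(2r+2)\frac{k}{C_1}\log\frac{3C_1n}{k}\le(2r+2)\frac{2+\log(3C_1)}{C_1}\,\kappa.$$

For $C_1$ large this is at most $\kappa\le\log N$. □

We now turn to the gradient, so $\mu$ is Gaussian for the rest of this section. Let $m=\lfloor r/2\rfloor$, and let $a_1,\dots,a_m$ solve the Vandermonde system

$$\sum_ja_j=1,\qquad\sum_ja_jj^{2l}=0\quad(1\le l<m).$$

For a unit vector $v$, consider the mixed difference

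$$\Delta_{v,h}f(y)=\sum_{j=1}^ma_j\frac{f(y+jhv)-f(y-jhv)}{2jh}.$$

It is exact on polynomials of degree at most $2m$, and $2m\ge r-1$. Hence

$$|\Delta_{v,h}f(y)-v^T\nabla f(y)|\le Ch^{r-1}\qquad(f\in\mathcal F_r).\tag{5}$$

Given a rule with nodes $y_1,\dots,y_M$ and weights $w_1,\dots,w_M$, define

$$\widehat G(f)=\sum_{l=1}^Mw_l\sum_{i=1}^n\Delta_{e_i,h}f(y_l)\,e_i.\tag{6}$$

This estimate uses at most $rnM$ evaluations. Bounding its components separately would lose a factor $\sqrt n$. The next proof avoids the loss by a Landau–Kolmogorov type interpolation in the direction of the error.

**Proposition 3.4.** *If the rule has error at most $\eta$, then for all $f\in\mathcal F_r$,*

$$\|\widehat G(f)-G(f)\|\le C\big(\eta^{1-1/r}+\sqrt n\,h^{r-1}\big).$$

**Proof.** By (5), $\widehat G(f)$ is within $C\sqrt n\,h^{r-1}$ of $\int\nabla f\,dQ$.

Fix a unit vector $v$ and a step $R>0$, which is used only in the analysis. The class $\mathcal F_r$ is invariant under translations, so

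$$\Big|\int\Delta_{v,R}f\,d(\mu-Q)\Big|\le C\eta/R.$$

Both $\mu$ and $Q$ are probability measures. Thus (5) gives

$$\Big|v^T\!\int\nabla f\,d(\mu-Q)\Big|\le C(\eta/R+R^{r-1}).$$

Take $R=\eta^{1/r}$ and maximize over $v$. □

**Proof of the upper bound in Theorem 2.1.** First let $N\ge rn(3n)^{r+1}$. Propositions 3.3 and 3.4, with $h$ small, give error at most $C(\omega J)^{1-1/r}$.

If $N^{1/n}<B$, then $J\ge c$ and this is the required bound. If $N^{1/n}\ge B$, then $\omega=1$, and by (1) the estimate $\sum_lw_lf(y_l)y_l$ has error at most $CJ$. We use whichever of the two estimates has the smaller bound.

It remains to treat $r\le3$ and $2n\le N<rn(3n)^{r+1}$. In this range $N^{1/n}$ and $k$ are bounded, so $\omega J\ge cn^{r/2}$. On the other hand,

$$\|G(f)-\nabla f(0)\|\le E\|Z\|^{r-1}\le n^{(r-1)/2},$$

where for $r=3$ we used $E[\nabla^2f(0)Z]=0$. Central differences at the origin with a small step therefore suffice. □

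**Remark.** For a Lipschitz Hessian the scheme is explicit. In block $i$, take the uniform measure on the $2b_i$ points $\pm\sqrt{b_i}\,e_j$, a classical rule of degree three [9]. Its nodes have norm $\sqrt{b_i}$, so the proof of Lemma 3.1 applies. Then (6) is the plain average of central differences over all points obtained by moving one coordinate in each block. For small $h$ its error is at most $CnK^{-1/3}$.

## 4 Estimation Error of Arbitrary Deterministic Schemes

We follow the classical method of exhibiting a function that vanishes wherever the scheme evaluates it. Let $X\subset\mathbb R^n$ be finite and nonempty. A *cutoff for $X$* is a smooth function $F:\mathbb R^n\to[0,1]$ that vanishes near $X$ and satisfies $\mu\{F=1\}\ge1/2$.

**Lemma 4.1.** *Let $\mu$ be either measure of Section 3, and let $N\ge3$. Put $\rho=\sqrt n\,N^{-1/n}/40$. Every set of at most $N$ points has a cutoff with*

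$$\|DF\|\le C\rho^{-1},\qquad\|D^jF\|\le C\rho^{-j}\kappa^{(j-2)/2}\quad(2\le j\le r).$$

**Lemma 4.2.** *Let $\mu$ be Gaussian, and let $d\ge1$ be an integer with $n\ge100d$. Every set of at most $(n/d)^d$ points has a cutoff with*

$$\|D^jF\|\le C(d/n)^{j/2}\quad(1\le j\le r).$$

**Proofs.** See the Appendix. □

The first construction smooths a squared distance by convolution, as is done in [4]. The gain comes from a Gaussian of standard deviation $\rho/\sqrt\kappa$. When $\kappa\ll n$, this Gaussian moves a point much farther than $\rho$. It still changes the function by only $O(\rho^2)$ near $X$, apart from an additive constant.

**Proposition 4.3.** *Let $\mu$ be Gaussian. Suppose that every set of at most $N$ points has a cutoff with $\|D^jF\|\le CR^{-j}$ for $1\le j\le r$. Then $\mathcal E_r(N,n)\ge c\,\Phi(R^r)$.*

**Proof.** Run the scheme on the zero function, and let $F$ be a cutoff for the points it evaluates. Put $R_1=\max\{1,R\}$ and

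$$f(y)=c_0R^r\tanh(y_1/R_1)\,F(y).$$

By the Leibniz rule, $f\in\mathcal F_r$ for a small constant $c_0$. The scheme receives only zeros from both $f$ and $-f$, so it returns the same vector for both. One of its two errors is at least $\|G(f)\|$.

The integrand $Z_1f(Z)$ of the first component of $G(f)$ is nonnegative. Since $P(|Z_1|\ge1/2)\ge3/5$, the event $\{F(Z)=1,\ |Z_1|\ge1/2\}$ has probability at least $1/10$. Therefore

$$\|G(f)\|\ge\frac{c_0R^r}{20}\tanh\frac1{2R_1}\ge c\,\frac{R^r}{R_1}=c\,\Phi(R^r).\qquad□$$

Since $f$ vanishes near each evaluated point, the lower bounds remain true if every evaluation also returns all derivatives of $f$ at that point.

**Proof of the lower bound in Theorem 2.1.** Put $R=\rho\,\kappa^{-(r-2)/(2r)}$. We have $\kappa\ge1$, and $(j-2)/2\le j(r-2)/(2r)$ for $j\le r$. The cutoff of Lemma 4.1 thus satisfies $\|D^jF\|\le CR^{-j}$ for $1\le j\le r$. Since $R^r=40^{-r}J$, Proposition 4.3 gives the claim. □

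**Proof of Theorem 2.2.** If $n\ge100d$, combine Lemma 4.2 with Proposition 4.3 for $R=\sqrt{n/d}\ge1$.

If $n<100d$, the claimed bound is of constant order. Since $(n/d)^d\le e^n$, it follows from the lower bound of Theorem 2.1 for the larger budget $\lceil e^n\rceil$. □

**Proof of Corollary 2.3.** For $3\le N\le e^n$, Theorem 2.1 gives $\mathcal E_3(N,n)\ge cn(\log N)^{-1/3}$. For $N>e^n$ we have $\log N>n\ge\varepsilon^{-3}$. If $\varepsilon_0$ is small, it follows that $\log N(\varepsilon)\ge c\varepsilon^{-3}$.

Next let $c_1\le1$ be the constant of Theorem 2.2, and put $d=\lfloor c_1/(2\varepsilon)\rfloor$. For $\varepsilon_0$ small we have $1\le d\le n^{1/3}$ and $c_1n/d>\varepsilon n$. Hence

$$\log N(\varepsilon)>d\log(n/d)\ge\tfrac23\,d\log n.$$

For the upper bound, take $K=\lceil C_2\varepsilon^{-3}\rceil$ with $C_2$ large. If $K\le n$, Lemma 3.1 and Proposition 3.4 give error at most $CnK^{-1/3}\le\varepsilon n$, and (4) bounds the cost.

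If $K>n$, use Lemma 3.2 with a large constant $T$ in Proposition 3.4. The error is at most $n^{2/3}\le\varepsilon n$, and the logarithm of the cost is at most $Cn\le C\varepsilon^{-3}$. □

## 5 Numerical Integration on the Cube

Fix $p\ge1$ and positive numbers $L_{j,n}$, $0\le j\le p$. Following [4], consider the functions $f\in C^p([0,1]^n)$ such that $|f|\le1$ and $D^jf$ is $L_{j,n}$-Lipschitz for each $0\le j\le p$.

Let $N_{\rm int}(\varepsilon,n)$ be the least deterministic budget that integrates all of them with error at most $\varepsilon$. The *curse of dimensionality* holds if there are $\varepsilon,\gamma>0$ with $N_{\rm int}(\varepsilon,n)\ge(1+\gamma)^n$ for infinitely many $n$.

**Theorem 5.1.** *The curse of dimensionality holds for this class if and only if*

$$\limsup_{n\to\infty}A_n>0,\qquad A_n=\min\{\sqrt n\,L_{0,n},\ nL_{1,n},\ \dots,\ nL_{p,n}\}.$$

Sufficiency, and necessity for $p=1$, are due to [4]. The new part is necessity for $p\ge2$.

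**Proof.** Constants here depend only on $p$. Mapping the unit cube onto $[-\sqrt3,\sqrt3]^n$ changes each $L_{j,n}$ by a constant factor.

Take $N=\lceil e^n\rceil$ in Lemma 4.1, with $r=p+1$. The cutoff satisfies $\|DF\|\le C/\sqrt n$ and $\|D^jF\|\le C/n$ for $2\le j\le p+1$. So the functions $\pm c\min\{1,A_n\}F$ belong to the class. As in Proposition 4.3, every scheme with this budget has error at least $c\min\{1,A_n\}/2$. This proves sufficiency.

Conversely, suppose that $A_n\to0$. Fix $\varepsilon>0$ and an integer $b\ge1$.

If the minimum defining $A_n$ is attained at $j=0$, one evaluation at the center has error at most $A_n$. If it is attained at some $j\ge1$, apply Lemma 3.1 with $r=j+1$ and $K=\lceil n/b\rceil$. The error is at most

$$CL_{j,n}\,n\,b^{(j-1)/2}\le CA_nb^{(p-1)/2}.$$

In both cases the error is below $\varepsilon$ for large $n$. Counting the nodes gives

$$\limsup_{n\to\infty}\frac{\log N_{\rm int}(\varepsilon,n)}n\le(p+2)\frac{\log(3b)}b.$$

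Letting $b\to\infty$ rules out the curse. □

## 6 Conclusions

We have determined the worst-case error of deterministic approximation of the Gaussian smoothed gradient from exact values, above a polynomial threshold for the budget. For a Lipschitz gradient the result is sharp up to constants, and the scheme of [3] is optimal in order up to $e^n$ evaluations. For smoother functions, finite differences averaged over a block design do better. A dimension-free error still takes $n^{(1+o(1))n/r}$ evaluations.

One gap remains. For $r\ge3$, at budgets between polynomial and exponential, the bounds of Theorem 2.1 differ by the factor $\omega^{1-1/r}$. We expect the upper bound to give the true order, but have not proved this.

## Appendix

**Proof of Lemma 4.1.** Let $X=\{x_i\}$ and $\delta(x)=\operatorname{dist}(x,X)$.

*Step 1: a regular substitute for $\delta^2$.* We use a finite form of the Lasry–Lions regularization [10]. For a probability vector $\lambda$, put $y_\lambda=\sum_i\lambda_ix_i$ and

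$$u_\lambda(x)=\sum_i\lambda_i\|x-x_i\|^2+\|x-y_\lambda\|^2,\qquad u(x)=\min_\lambda u_\lambda(x).$$

Expanding the squares gives $u(x)=2\|x\|^2-\psi^*(4x)$, where $\psi^*$ is the convex conjugate of

$$\psi(y)=\|y\|^2+\min\Big\{\sum_i\lambda_i\|x_i\|^2:\ y_\lambda=y\Big\}.$$

Here $\psi=+\infty$ outside the convex hull of $X$. The function $\psi$ is closed and $2$-strongly convex, so $\nabla\psi^*$ is $\frac12$-Lipschitz. Hence $\nabla u$ is $12$-Lipschitz.

*Step 2: smoothing.* Put $s=\rho/\sqrt\kappa$ and

$$g(x)=E[u(x+sZ)]-2s^2n+64\rho^2.$$

Placing two derivatives on $u$ and the others on the Gaussian density gives

$$\|D^2g\|\le12,\qquad\|D^jg\|\le Cs^{2-j}\quad(2\le j\le r).\tag{7}$$

The constants do not depend on $n$, because a derivative of the density in $j-2$ given directions involves only their span.

We claim that

$$\tfrac12\delta(x)^2\le g(x)\le2\delta(x)^2+64\rho^2.\tag{8}$$

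Both inequalities follow from the identity

$$u_\lambda(x+sZ)-2s^2\|Z\|^2=u_\lambda(x)+4s\,Z^T(x-y_\lambda).\tag{9}$$

For the upper bound, let $\lambda$ be concentrated on a point of $X$ nearest to $x$, and take expectations.

For the lower bound, put $W=\max_i|Z^T(x-x_i)|/\|x-x_i\|$, reading $0/0$ as $0$. For every $\lambda$, the right side of (9) is at least

$$\sum_i\lambda_i\big(\|x-x_i\|^2-4sW\|x-x_i\|\big)\ge\tfrac12\delta(x)^2-8s^2W^2.$$

Now $W\le\|Z\|$ gives $EW^2\le n$. Also $Ee^{W^2/4}\le\sqrt2N$, so Jensen's inequality gives $EW^2\le8\log N$. Thus $8s^2EW^2\le64s^2\kappa=64\rho^2$, and (8) follows.

*Step 3: truncation.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,65]$ and $1$ on $[72,\infty)$. Set $F=\chi(g/\rho^2)$. By (8), $F$ vanishes near $X$ and equals $1$ where $\delta\ge12\rho$.

The density of $\mu$ is at most $(2\pi)^{-n/2}$, and a ball of radius $t$ has volume at most $(2\pi e/n)^{n/2}t^n$. Therefore

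$$\mu\{\delta<12\rho\}\le N\big(12\rho\sqrt{e/n}\big)^n=(0.3\sqrt e)^n<\tfrac12.$$

So $F$ is a cutoff.

Since $g\ge0$ and $\|D^2g\|\le12$, we have $\|\nabla g\|^2\le24g$. The derivatives of $F$ vanish unless $g\le72\rho^2$. On that set, this inequality and (7) give

$$\|D^j(g/\rho^2)\|\le C\rho^{-j}\kappa^{(j-2)_+/2}\qquad(1\le j\le r).$$

Finally, $\sum_l(j_l-2)_+\le(j-2)_+$ whenever positive integers $j_l$ sum to $j$. The chain rule now yields the stated bounds. □

**Proof of Lemma 4.2.** We use the projection that defines the power function in kernel interpolation. Put $\tau=20d/n\le1$, and consider the Hilbert space valued map

$$\Psi(x)=e^{-\tau\|x\|^2/2}\bigoplus_{j\ge0}\frac{\tau^{j/2}}{\sqrt{j!}}\,x^{\otimes j}.$$

It satisfies

$$\langle\Psi(x),\Psi(y)\rangle=e^{-\tau\|x-y\|^2/2}=E\,e^{\mathrm i\sqrt\tau Z^T(x-y)}.$$

Hence $\|\Psi(x)\|=1$, and for unit vectors $v_1,\dots,v_j$,

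$$\|D^j\Psi(x)[v_1,\dots,v_j]\|^2=\tau^jE\prod_l(v_l^TZ)^2\le(2j-1)!!\,\tau^j.$$

Let $\Pi$ be the orthogonal projection onto the span of $\Psi(X)$, and put $q(x)=\|\Pi\Psi(x)\|^2$. Then $q=1$ on $X$, and $\|D^jq\|\le C\tau^{j/2}$ for $j\le r$. We show that $Eq(Z)\le1/4$.

Write $\Psi=\Psi^-+\Psi^+$, where $\Psi^-$ collects the terms with $j<3d$. The number $\|\Psi^-(x)\|^2$ is the probability that a Poisson variable $Y$ of mean $\tau\|x\|^2$ is less than $3d$. This probability is at most $8^dE\,2^{-Y}=8^de^{-\tau\|x\|^2/2}$. Therefore

$$E\|\Psi^-(Z)\|^2\le8^d(1+\tau)^{-n/2}\le(8e^{-5})^d<\tfrac1{16}.$$

If $\theta$ is the angle between $x$ and $y$, the series gives $|\langle\Psi^+(x),\Psi^+(y)\rangle|\le|\cos\theta|^{3d}$. Let $\Sigma=E[\Psi^+(Z)\otimes\Psi^+(Z)]$. Taking $x$ and $y$ to be independent Gaussian vectors, we obtain

$$\|\Sigma\|_{HS}^2\le E\cos^{6d}\theta=\prod_{l=1}^{3d}\frac{2l-1}{n+2l-2}\le\Big(\frac{3d}n\Big)^{3d}.$$

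The last step applies the arithmetic–geometric mean inequality to the numerators. Since $\Pi$ has rank at most $(n/d)^d$,

$$E\|\Pi\Psi^+(Z)\|^2=\operatorname{tr}(\Pi\Sigma)\le(n/d)^{d/2}\|\Sigma\|_{HS}\le\Big(\frac{27d^2}{n^2}\Big)^{d/2}<\tfrac1{16}.$$

Now $q\le2\|\Psi^-\|^2+2\|\Pi\Psi^+\|^2$, so $Eq(Z)\le1/4$. By Markov's inequality, $\mu\{q\le1/2\}\ge1/2$.

Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Then $F=\chi(q)$ is the required cutoff. □
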